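# A Short Proof that BuildPureClusters Is Correct

Claude

*Autonomous unpublished manuscript*

**Abstract**

Silva, Scheines, Glymour and Spirtes showed that each cluster returned by their algorithm BuildPureClusters corresponds to exactly one latent variable of the true linear model. We give a short, self-contained proof of all parts of their theorem. The proof (1) names the latent explicitly, as the last vertex in a topological order that is an ancestor of two members of the cluster; and (2) derives its properties from the fact that covariances are linear forms in the error variances. It does not use choke points, the Tetrad Representation Theorem, trek separation or Menger's theorem.

**Keywords:** Latent variable models, tetrad constraints, measurement models, d-separation

## 1. What we will show

An investigator who wants to study causal relations among unrecorded variables must first decide which recorded variables measure them. BuildPureClusters (Silva et al., 2006) makes that decision from constraints on the covariance matrix. Its main guarantee, Theorem 14 of that paper, has three parts. Each output cluster has its own true latent, which d-separates each member from all other output variables. That latent also d-separates the members from the latents of the other clusters. Finally, in any pairwise correlated set of output variables, all but at most one are unconfounded effects of their latents. (Numbers of results and steps refer to the 2005 manuscript version of the paper.)

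The existing proof has three layers. The Tetrad Representation Theorem turns each constraint into a choke point. A case analysis of treks shows that the choke points for four variables coincide. A further argument, using the order of choke points along treks, compares different clusters.

We replace the first two layers by one lemma, proved in three paragraphs from the model equations. The lemma identifies the separating vertex as the last of a set of common ancestors. Uniqueness and the second and third parts of the guarantee then take a few lines each. The complete argument is in Appendix B.

## 2. Illustrative principles

Suppose that a latent $P$ has children $X_1,X_2,X_3$, and that a second latent $H$ has children $P$ and $X_4$. Let all coefficients be 1, and write $\omega_U$ for the error variance of $U$. Then

$$\sigma_{12}=\sigma_{13}=\sigma_{23}=\omega_H+\omega_P,\qquad \sigma_{14}=\sigma_{24}=\sigma_{34}=\omega_H,$$

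so the tetrad constraints hold:

$$\sigma_{12}\sigma_{34}=\sigma_{13}\sigma_{24}=\sigma_{14}\sigma_{23}. \tag{1}$$

The six pairs of variables fall into a triangle, which carries one linear form in the error variances, and a star, which carries another.

Up to proportionality, this is the only way for a graph to entail (1) among correlated variables, because a product of two linear forms determines its factors. Each form lists the common ancestors of its pair. The last ancestor listed by the triangle, here $P$, is the vertex that separates the four variables. The center of the star, here $X_4$, is the only variable that can fail to be an unconfounded effect of that vertex.

## 3. Related work

The Tetrad Representation Theorem is due to Spirtes, Glymour and Scheines (see Spirtes et al., 2000). Shafer et al. (1993) simplified its proof and supplied the ordering lemma for choke points that Silva et al. (2006) use. The d-separation statement contained in our Lemma 5 is Lemma 21 of Silva et al., which we prove anew.

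Sullivant (2008, Section 4) is the closest work in method, and the idea of applying unique factorization to a tetrad identity is his. He factors each covariance as a polynomial in all the parameters, which requires locating its choke points and proving that the factors are irreducible. We treat the edge coefficients as scalars, so that every nonzero covariance is already irreducible, and we use the three products in (1) together.

Sullivant et al. (2010) obtain the Tetrad Representation Theorem from trek separation, using the Cauchy–Binet formula, the Gessel–Viennot–Lindström lemma and Menger's theorem. They too compare coefficients of error variances, and our step with two disjoint paths is an easy special case of the Gessel–Viennot–Lindström lemma. Either of these algebraic proofs can replace the first layer of the original argument, but the other two layers remain. That combination is the simplest earlier proof known to us.

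Later work builds on the theorem or changes the algorithm. Silva (2010) takes the four-variable separation result as given in order to treat impure measures. Kummerfeld and Ramsey (2016) prove the correctness of a different procedure, FindOneFactorClusters.

## 4. Notation, assumptions and definitions

Let $G$ be a directed acyclic graph (DAG) on jointly Gaussian variables $\mathbf O\cup\mathbf L$, where $\mathbf O$ is observed and $\mathbf L$ is latent. We write $\Sigma$ for the covariance matrix of $\mathbf O$, and $\sigma_{XY.Z}=\sigma_{XY}-\sigma_{XZ}\sigma_{ZY}/\sigma_{ZZ}$ for a partial covariance. A *linear latent variable model* satisfies the following assumptions.

- **A1** The distribution is Markov with respect to $G$.
- **A2** Every descendant of an observed variable is observed.
- **A3** Each variable $U$ is a linear combination of its parents plus an independent error $\epsilon_U$ of variance $\omega_U>0$.
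- **A4** The distribution is faithful to $G$.

As in Section 5 of Silva et al., the algorithm works from linearly entailed constraints. That is, the tetrad constraints that hold in $\Sigma$ are those that hold for all faithful parameter values of $G$. Since those values form a nonempty open set, such a constraint is a polynomial identity in the parameters.

The set $An(X)$ of ancestors of $X$ includes $X$. A *trek* is a path without colliders. Two variables are correlated exactly when they have a common ancestor, or equivalently when a trek joins them. A vertex that d-separates two correlated variables lies on every trek between them, and so is an ancestor of one of them. A *hidden common cause* of $X$ and $P$ is a third, latent vertex with directed paths to $X$ and to $P$ that meet only at their source.

**Definition 1 (Linked pair, quartet)** *Observed variables $X,Y$ are linked if $\sigma_{XY}\ne0$ and $\sigma_{XY.Z}\neq0$ for every other observed $Z$. A quartet is a set of four observed variables for which the three products in (1) are equal and nonzero.*

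**Definition 2 (Measurement pattern)** *Take disjoint clusters of observed variables, and give each cluster its own latent parent. The resulting graph is a measurement pattern if two conditions hold in every latent variable graph that entails exactly the tetrad constraints and vanishing partial correlations of $\Sigma$:*

- *variables in different clusters have no common latent parent;*
- *no clustered variable is an ancestor of another.*

This is Definition 7 of Silva et al., restricted to graphs of the form that their algorithm returns.

Fix a topological order of $G$, with parents before children.

**Definition 3 (Hub)** *Let $\mathbf K$ be a set of two or more pairwise correlated variables. Its hub $h(\mathbf K)$ is the last vertex that is an ancestor of at least two members of $\mathbf K$.*

Directed paths from the hub to two different members meet only at the hub, since any other meeting point would be a later common ancestor.

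**Definition 4 (Branch)** *The branch $B_P(X)$ is the set of vertices that have a directed path to $X$ not containing $P$. It contains $X$ unless $X=P$, in which case it is empty.*

- *$X$ is a clean descendant of $P$ if $P\in An(X)$ and $B_P(X)$ is disjoint from $An(P)$.*
- *$P$ splits $X$ and $Y$ if $B_P(X)$ and $B_P(Y)$ are disjoint, and at least one of them is disjoint from $An(P)$.*

A clean descendant $X$ of $P$ has no hidden common cause with $P$, because such a cause would belong to $B_P(X)\cap An(P)$. Splitting implies d-separation (Lemma 10 in Appendix B).

## 5. Guarantees for pure measurement models

The following lemma is the only place where tetrad constraints are turned into graphical information.

**Lemma 5 (Quartet Lemma)** *Let $\mathbf Q$ be a quartet, let $\mathbf T$ consist of any three of its members, and let $P=h(\mathbf T)$. Then $P$ splits every pair in $\mathbf Q$, and at least three members of $\mathbf Q$ are clean descendants of $P$.*

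Table 1 describes the algorithm. Any choice that it leaves open may be made arbitrarily. We read Step 8 as requiring at least one foursome to test. Appendix A shows that the theorem would be false if this test could be passed vacuously.

| Step | Algorithm BuildPureClusters |
|---|---|
| 1 | (FindPattern.) Form the graph of linked pairs. Delete further edges by three tests, CS1–CS3, each of which concerns six pairwise linked variables. Take the maximal cliques as clusters. Mark each pair that lies in no foursome satisfying (1). |
| 2 | Keep a chosen family of clusters, each with two or more members. |
| 3 | Delete the variables that lie in several clusters. |
| 4 | Delete one variable from each marked pair. |
| 5 | While three members of a cluster and a fourth retained variable violate (1), delete one of the four. |
| 6 | If a retained variable is correlated with only part of a cluster, divide the cluster accordingly. |
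| 7 | Discard each cluster of size three that does not extend to a quartet of pairwise linked variables. |
| 8 | Merge two clusters whenever their union has at least four members, all its foursomes satisfy (1), and all its pairs are linked. |
| 9 | Delete variables until the tetrad constraints implied by the current model, including those of Step 5, hold. Repeat Steps 8 and 9 until neither has any effect. |
| 10 | Discard the clusters with fewer than three members. |
| 11 | Return the clusters, each under its own latent, or the empty model if fewer than four variables remain. |

Table 1: The procedure of Silva et al., restated in terms of clusters. The details of CS1–CS3 play no part in the proof.

Let $G_{out}$ be the output, with observed variables $\mathbf O_{out}$. We identify each latent of $G_{out}$ with its cluster. Only four properties of the output are needed.

**Lemma 6** *The output clusters are disjoint and satisfy the following.*

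- **P1** *Each has at least three members, and these are pairwise linked.*
- **P2** *Any three members of a cluster satisfy (1) with any fourth variable of $\mathbf O_{out}$.*
- **P3** *Any three members of a cluster belong to a quartet in $\mathbf O$.*
- **P4** *No two clusters pass the test of Step 8.*

**Theorem 7 (Silva et al., Theorem 14)** *Let $\Sigma$ be generated by a linear latent variable model $G$. Then $G_{out}$ is a measurement pattern, and there is a unique injective map $M$ from its clusters to $\mathbf L$ with these properties in $G$:*

1. *If $X\in\mathbf C$, then $M(\mathbf C)$ d-separates $X$ from $\mathbf O_{out}\setminus\{X\}$.*
2. *If $X\in\mathbf C$, then $M(\mathbf C)$ d-separates $X$ from every other latent in the range of $M$.*
3. *Call $X\in\mathbf C$ exceptional if it is not a descendant of $M(\mathbf C)$, or has a hidden common cause with $M(\mathbf C)$. A pairwise correlated subset of $\mathbf O_{out}$ contains at most one exceptional variable.*

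*The map is $M(\mathbf C)=h(\mathbf C)$.*

The last sentence is our addition to the statement. The anytime property, Corollary 17 of Silva et al., also follows.

**Corollary 8** *Theorem 7 remains true if Step 1 performs only some of the tests CS1–CS3 and finds only some of the maximal cliques.*

## 6. Access to the unobserved

To support a search for relations among the latents, the output must reproduce the observed covariances when its latents are given their true distribution. This is Theorem 15 of Silva et al.

**Corollary 9** *Join the latents of $G_{out}$ by any DAG that is an I-map of the distribution of their images under $M$. The resulting graph has a linear parameterization that yields the true covariance matrix of $\mathbf O_{out}$.*

## 7. Conclusion

The correctness of BuildPureClusters does not depend on a graphical characterization of single tetrad constraints. The proof needs the constraints only in complete sets of three, and a complete set is easier to analyze than one constraint alone. We have not treated the soundness of CS1–CS3. Those tests influence how informative the output is, but Theorem 7 holds whichever edges they delete.

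## Appendix A. BuildPureClusters: points of interpretation

This appendix is not used in the proofs. It shows that our reading of the original statement does not weaken it.

*Constraints must be entailed.* Four variables whose correlations all equal $1/2$ satisfy (1) and have no vanishing partial correlation. Their distribution is therefore faithful to a complete DAG with no latents. If the accidental constraints (1) were accepted, the algorithm would return a cluster with no latent to map to.

*Step 8 must have a foursome to test.* Form a prism from triangles $ABC$ and $A'B'C'$ and edges $AA'$, $BB'$, $CC'$. Take two disjoint copies, with all twelve vertices observed. Replace each edge by an independent latent parent of its endpoints.

The linked pairs are then the edges of the prisms, so CS1–CS3 never apply. No pair is marked, since three vertices of one prism and one of the other satisfy (1) with all products zero. In Step 2, keep all maximal cliques except the two copies of $ABC$. Step 3 leaves $\{A\},\{B\},\{C\}$ and their copies. Vacuous merges would rebuild both copies of $\{A,B,C\}$, and these would survive Steps 9–11. But no single latent d-separates both $A$ from $B$ and $B$ from $C$.

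Another remedy is to allow vacuous merges and repeat Step 7 at the end. That also gives P1–P4, so our proof covers it.

*The conditioning variable in Step 8.* We let this variable range over $\mathbf O$, as it does in Steps 1 and 7. The theorem also holds if it ranges only over the union being tested. The partial correlations in P1 are used in just two places in Appendix B. In the proof of injectivity, $Z$ would now be a member of the union lying in both $B_P(Z)$ and $B_P(X)$, which is impossible because $P$ splits $Z$ and $X$.

The other use is to show that hubs are latent. For this, we show by induction over merges that no pair within a cluster is d-separated by an observed common ancestor. Before any merge, all such pairs are linked. Let $\mathbf K$ be a newly merged union with hub $P$. The Claim in Appendix B, applied to $\mathbf K$ alone, shows that $P$ splits all its pairs and is an ancestor of at least three members. Thus $P\notin\mathbf K$, or the merge test would have failed. Two of the three members came from the same cluster, so $P$ is latent by the induction hypothesis. Since the branches are disjoint, every common ancestor of two members of $\mathbf K$ lies in $An(P)$ and is latent. This completes the induction and shows that every cluster contained in $\mathbf K$ has a latent hub. Clusters never involved in a merge satisfy P1 as stated.

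## Appendix B. Proofs

We begin by connecting splitting with d-separation.

**Lemma 10** *If $P$ splits $X$ and $Y$, then $P$ d-separates $B_P(X)$ from $B_P(Y)$.*

**Proof:** By symmetry, assume that $\mathbf B=B_P(X)$ is disjoint from $An(P)$. Then it is disjoint from $\mathbf A=An(Y)\cup An(P)=B_P(Y)\cup An(P)$.

Suppose that a path from $\mathbf B$ to $B_P(Y)$ is active given $P$. Each of its vertices is an ancestor of an endpoint or of $P$, and so lies in $\mathbf A\cup\mathbf B$. Hence one of its edges joins $\mathbf A$ and $\mathbf B$. This edge points into $\mathbf B$, because $\mathbf A$ contains the parents of its members. Its tail is $P$, because any other parent of a member of $\mathbf B$ is in $\mathbf B$. So $P$ is a noncollider on the path and blocks it. □

**Lemma 5** *Let $\mathbf Q$ be a quartet, let $\mathbf T$ consist of any three of its members, and let $P=h(\mathbf T)$. Then $P$ splits every pair in $\mathbf Q$, and at least three members of $\mathbf Q$ are clean descendants of $P$.*

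**Proof:** Let $\mathbf Q=\{X_1,\dots,X_4\}$. Solving the model equations gives $X_i=\sum_U a_{iU}\epsilon_U$, where $a_{iU}$ is the sum, over directed paths from $U$ to $X_i$, of the products of their edge coefficients. The polynomial $a_{iU}$ is nonzero exactly when $U\in An(X_i)$. Over the field of rational functions in the edge coefficients,

$$\sigma_{ij}=\sum_U a_{iU}a_{jU}\,\omega_U$$

is therefore a linear form in the $\omega_U$ with support $An(X_i)\cap An(X_j)$. Nonzero linear forms are irreducible. By unique factorization, the three products in (1) have the same two factors $f$ and $g$, up to scalars. From each product choose a pair whose covariance is proportional to $f$, so that the complementary pair gives $g$. The three chosen pairs meet one another, so they form a triangle or a star. Their complements form a star or a triangle, respectively. After relabeling,

$$\sigma_{12}\propto\sigma_{13}\propto\sigma_{23},\qquad \sigma_{14}\propto\sigma_{24}\propto\sigma_{34}.$$

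The first three forms have a common support, which must be $\mathbf S=An(X_1)\cap An(X_2)\cap An(X_3)$. The common support of the last three lies in $An(X_i)$ for each $i\le3$, and hence in $\mathbf S$. So $\mathbf S$ contains every common ancestor of two members of $\mathbf Q$. Since $\mathbf T$ includes two of $X_1,X_2,X_3$, its hub $P$ is the last vertex of $\mathbf S$. Now $\mathbf S$ contains $An(P)$ and every intersection $B_P(X_i)\cap B_P(X_j)$ with $i\ne j$. Both conclusions thus follow if $B_P(X_i)$ is disjoint from $\mathbf S$ for $i=1,2,3$.

By symmetry, take $i=1$. Suppose that a directed path $\pi$ from some $U\in\mathbf S$ to $X_1$ avoids $P$, and let $\pi'$ be a directed path from $P$ to $X_2$. These paths are disjoint, since a shared vertex would be a member of $\mathbf S$ later than $P$. Compare the coefficients of $\omega_U$ and $\omega_P$ in $\sigma_{13}\propto\sigma_{23}$, and cancel the nonzero factor $a_{3U}a_{3P}$. This gives the polynomial identity

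$$a_{1U}\,a_{2P}=a_{1P}\,a_{2U}.$$

Set the edge coefficients to 1 on $\pi$ and $\pi'$, and to 0 elsewhere. The identity becomes $1=0$, a contradiction. □

**Lemma 6** *The output clusters are disjoint and satisfy P1–P4.*

**Proof:** The clusters are disjoint from Step 3 on. They start as pairwise linked sets, and they grow only in Step 8, which checks that property. With Step 10, this gives P1. Properties P2 and P4 hold when Step 9 stops, and discarding whole clusters preserves them.

After Step 7, P3 holds for clusters of size three by that step, and for larger clusters by Step 5. Each merge preserves P3, because every foursome of the union is a quartet. Deletions preserve it because the fourth variable need only belong to $\mathbf O$. □

**Theorem 7** *The map $h$ is the unique injection from clusters to latents with properties 1–3, and $G_{out}$ is a measurement pattern.*

**Proof:** We first transfer Lemma 5 from quartets to clusters.

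*Claim. Let $X\in\mathbf C$, $Y\in\mathbf O_{out}\setminus\{X\}$ and $P=h(\mathbf C)$. Then $P$ splits $X$ and $Y$. If $\sigma_{XY}\neq0$, then also (a) at least one of $X,Y$ is a clean descendant of $P$, and (b) $Y$ lies in a quartet that contains three members of $\mathbf C$.*

Choose a triple $\mathbf T\subseteq\mathbf C$ that contains $X$ and at least two descendants of $P$. Then $h(\mathbf T)=P$. If $\sigma_{XY}\ne0$, then $\mathbf T\cup\{Y\}$ is contained in a quartet: by P3 if $Y\in\mathbf T$, and by P1 and P2 otherwise. Lemma 5 now gives the Claim. If $\sigma_{XY}=0$, then $Y\notin\mathbf C$, and by P2 all three products for $\mathbf T\cup\{Y\}$ vanish. By P1, $Y$ is uncorrelated with every member of $\mathbf T$. So $An(Y)$ is disjoint from both $An(X)$ and $An(P)$, and again $P$ splits $X$ and $Y$.

*Hubs are latent, and property 1 holds.* By the Claim and Lemma 10, $P$ d-separates any two members of $\mathbf C\setminus\{P\}$. Two such members exist and are linked, so $P$ is latent. Every output variable therefore lies in its own branch, and the Claim and Lemma 10 give property 1.

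*Property 2.* Let $P'=h(\mathbf C')\ne P$. There are directed paths from $P'$ to two members of $\mathbf C'$ that meet only at $P'$. One of them avoids $P$, so $P'\in B_P(Y)$ for some $Y\in\mathbf C'$. Since $P$ splits $X$ and $Y$, Lemma 10 shows that it d-separates $X$ from $P'$.

*Uniqueness.* Suppose that a latent $W$ d-separates every pair in $\mathbf C$. Directed paths from $P$ to two members $X,Y$ form a trek, so $W$ lies on one of them, say the path to $X$. Since $W$ also d-separates $Y$ from a third member $Z$, it is an ancestor of $Y$ or $Z$. Thus $W$ is a descendant of $P$ and an ancestor of two members of $\mathbf C$. By the definition of the hub, $W=P$.

*Injectivity.* Suppose that two clusters have the same hub $P$, and let $\mathbf K$ be their union. By property 1, $\sigma_{XY}=\sigma_{XP}\sigma_{PY}/\sigma_{PP}$ for distinct $X,Y\in\mathbf K$. By P1, no $\sigma_{XP}$ vanishes. So every foursome in $\mathbf K$ is a quartet.

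By P4, some observed $Z$ must then d-separate some $X,Y\in\mathbf K$. It is an ancestor of one of them, say $X$, and A2 gives $Z\in B_P(X)$. By the Claim and Lemma 10, $P$ d-separates both $X$ and $Z$ from every $W\in\mathbf K\setminus\{X\}$. Hence

$$\sigma_{XW.Z}=\sigma_{XW}-\frac{\sigma_{XZ}\sigma_{ZW}}{\sigma_{ZZ}}=\sigma_{XP.Z}\,\frac{\sigma_{PW}}{\sigma_{PP}}.$$

Taking $W=Y$ gives $\sigma_{XP.Z}=0$. Taking $W$ in the cluster of $X$ then contradicts P1.

*Property 3.* Suppose that $X\in\mathbf C$ and $Y\in\mathbf C'$ are distinct, correlated and both exceptional. Neither is a clean descendant of its own hub, so $\mathbf C\ne\mathbf C'$ by (a). By (b), applied to $\mathbf C'$, the variable $X$ is correlated with three members of $\mathbf C'$. By (a), applied to $\mathbf C$, all three are descendants of $h(\mathbf C)$. So $h(\mathbf C)$ is no later than $h(\mathbf C')$. By symmetry the two hubs are equal, contrary to injectivity.

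*Measurement pattern.* Suppose that $X\in\mathbf C$ and $Y\in\mathbf C'$ have a common parent $W$. By property 1, each of the two hubs blocks the path $X\leftarrow W\rightarrow Y$. Both hubs therefore equal $W$, and $\mathbf C=\mathbf C'$. Next, a directed path between two output variables would contain only observed vertices, by A2. No hub could block it, contrary to property 1. So both conditions of Definition 2 hold in $G$.

Finally, P1–P4 depend only on which tetrad differences and partial correlations vanish. The same proof therefore applies, with generic parameter values, to every other graph in Definition 2. □

**Corollary 8** *Theorem 7 remains true if Step 1 performs only some of the tests CS1–CS3 and finds only some of the maximal cliques.*

**Proof:** Lemma 6 uses only one fact about Step 1, namely that its clusters are pairwise linked. □

**Corollary 9** *When its latents are joined by an I-map of their images, $G_{out}$ has a linear parameterization that yields the true covariance matrix of $\mathbf O_{out}$.*

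**Proof:** Regress each mapped latent on its parents in the I-map. This gives the latents their true covariance matrix. Let $P_X$ be the hub of the cluster of $X$. Give $X$ the loading $\beta_X=\sigma_{XP_X}/\sigma_{P_XP_X}$ and an independent error of variance $\sigma_{XX.P_X}>0$. The variances are then correct. For $X\ne Y$, properties 1 and 2 give, in turn,

$$\sigma_{XY}=\beta_X\,\sigma_{P_XY}=\beta_X\beta_Y\,\sigma_{P_XP_Y}.$$

(When $P_X=P_Y$, the second equality is the definition of $\beta_Y$.) The right side is the covariance implied by the parameterized graph. □
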